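# The covering number for Legendre kernel Hilbert spaces with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the covering number $\mathcal N(\eta)$, in the uniform norm, of the unit ball of the Hilbert space with reproducing kernel

$$K(x,y)=\sum_{l=0}^{\infty}a_lP_l(x)P_l(y),$$

where $P_l$ are the Legendre polynomials. We assume only that $a_l\ge0$ and $\sum a_l=1$. From the sums of the coefficients over dyadic intervals we form an explicit function $E$, and prove with absolute constants that

$$cE(\eta)\le \ln\mathcal N(\eta)\le CE\Big(\eta\big/\sqrt{\ln(1/\eta)}\Big),\qquad 0<\eta\le 1/3 .$$

Neither side can be improved in general: we construct two kernels with the same function $E$, one attaining the lower bound and the other the upper bound. For the $L^2(\mu)$ covering number, maximized over probability measures $\mu$, the logarithm has exactly the order $E(\eta)$. We also obtain a formula for the upper growth exponent of $\ln\mathcal N(\eta)$ for every such kernel.

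*Keywords:* Mercer kernel; Covering number; Legendre polynomials; Mercer matrix; Dyadic intervals

## 1. Introduction

Let $K$ be a Mercer kernel on a compact set $X$, that is, a continuous, symmetric and positive semidefinite function on $X\times X$. Write $K_x=K(x,\cdot)$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$ and unit ball $B$. The covering number $\mathcal N(S,\eta)$ is the least number of balls of radius $\eta$ in $C(X)$ that cover $S$. We put $\mathcal N(\eta)=\mathcal N(B,\eta)$.

For a positive Borel measure $\mu$ of mass at most one, let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\mathcal N_2(\eta)$ be the supremum over $\mu$ of the covering numbers of $B$ in this norm. Then $\mathcal N_2\le\mathcal N$, and both quantities are used to bound sample errors in learning theory.

The integral operator of $K$ on $L^2(\mu)$ is $L_\mu=\sum e\otimes e$, where $e$ runs through any orthonormal basis of $\mathcal H_K$. It has the same nonzero eigenvalues as the operator $S_\mu=\int K_x\otimes K_x\,d\mu$ on $\mathcal H_K$, whose quadratic form is $\|f\|_\mu^2$. Since empirical measures are weakly dense among probability measures,

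$$G(\eta):=\sup_\mu\ln\det(1+\eta^{-2}S_\mu)=\sup_{N,\;x_1,\dots,x_N}\ln\det\Big(1+\frac{A_N}{N\eta^2}\Big),\tag{1}$$

where $A_N=(K(x_i,x_j))_{i,j=1}^N$ is the Mercer matrix.

Zhou [18,19] bounded $\mathcal N(\eta)$ from both sides by means of $\|A_N^{-1}\|$. Sheng, Wang and Li [12] applied his method to the Legendre kernels

$$K(x,y)=\sum_{l=0}^\infty a_lP_l(x)P_l(y),\qquad x,y\in[-1,1],\tag{2}$$

where $P_l(1)=1$. (They work on $[0,1]$, which differs by an affine change of variable.) For $a_l=(1+l)^{-\alpha}$ with $\alpha>2$, they give a lower bound of order $\eta^{-2/(\alpha+1)}$ and an upper bound of order $\eta^{-1}\ln(1/\eta)$ for $\ln\mathcal N(\eta)$. The hypothesis of their Theorem 2.1 is printed as an upper bound on the coefficients, but its proof requires a lower bound.

Later work gives sharp orders for kernels whose spectra decay regularly. See Kühn [7] for Gaussian kernels, and Gonzalez and Jordão [2] and Kushpel [8] for homogeneous spaces. Janz, Akhavan and Tsybakov [3] find the order of maximal determinants like those in (1) for three classes of stationary kernels. Takhanov [16] gives general bounds in terms of Mercer eigenvalues.

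Here we consider (2) for **all** nonnegative summable sequences. We know of no earlier result that identifies even the growth exponent of $\ln \mathcal N(\eta)$ in this generality. The answer depends on how the degrees with large coefficients cluster at every scale, and we record this as follows.

Put $\nu=\sum_l a_l\delta_{l+1}$. For $j\ge0$ let $U_j=[2^j,2^{j+1})$ and $\nu_j=\nu(U_j)$. For $k\in\mathbb Z$, let $\mathcal D_k$ be the family of intervals $[m2^k,(m+1)2^k)$, $m\in\mathbb Z$, contained in $[1,\infty)$. Each $I\in\mathcal D_k$ lies in one block $U_j$, and we give it the weight

$$b(I)=2^{k-j}\nu(I).$$

For $t>0$, let $n_k(t)$ be the least number of intervals that must be removed from $\mathcal D_k$ so that the remaining weights have sum at most $t$. Define

$$\Phi(t)=\sum_{j\ge0}\min\Big(1,\frac{\nu_j}t\Big)+\sum_{k\in\mathbb Z}n_k(t),\qquad E(\eta)=\inf_{t>0}\Big(\frac t{\eta^2}+\Phi(t)\Big).\tag{3}$$

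The total weight of $\mathcal D_k$ tends to zero as $|k|\to\infty$, so $\Phi(t)$ is finite. Multiplying all $a_l$ by $\lambda^2$ and $\eta$ by $\lambda$ changes none of $\mathcal N,\mathcal N_2,G,E$. We may therefore normalize $\sum a_l=1$.

In Section 2 we bound $G$, $\ln\mathcal N_2$ and $\ln\mathcal N$ from below by $cE$, for $\eta\le1/3$. In Section 3 we prove matching upper bounds for the first two quantities. For the third we prove an upper bound that loses at most a factor $\sqrt{\ln(1/\eta)}$ in the radius. In Section 4 we show that this factor is necessary: it can be produced by moving clusters of degrees out of arithmetic progression without changing $E$.

Counting dyadic intervals goes back to Birman and Solomyak [1], and related spectral criteria appear in [4,10]. We also use heavy paths in trees [14], optimal designs [5] (see [11] for a recent application to kernels), and Gaussian covering arguments [6,13,17].

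The letters $c,C$ denote positive absolute constants unless stated otherwise, and $\asymp$ denotes two-sided bounds with such constants. We use freely that $\ln\det(1+S)$ is monotone and subadditive on positive trace class operators. The definitions give

$$G(\eta/\lambda)\le\lambda^2G(\eta),\qquad E(\eta/\lambda)\le\lambda^2E(\eta)\qquad(\lambda\ge1).\tag{4}$$

If $\sum a_l=1$ and $\eta\le1$, then $E(\eta)\ge1$ and $G(\eta)\ge\ln2$. The space $\mathcal H_K$ consists of the functions $f=\sum c_lP_l$ with $\|f\|_K^2=\sum c_l^2/a_l<\infty$, where $c_l=0$ if $a_l=0$. For a set $V$ with $\nu(V)>0$ we write

$$f_V=\frac1{\nu(V)}\sum_{l+1\in V}a_lP_l,\qquad\text{so that}\qquad \|f_V\|_K^2=\frac1{\nu(V)}.$$

## 2. The lower estimates

**Theorem 2.1.** *Let $K$ be given by (2), with $a_l\ge0$ and $\sum a_l=1$. For $0<\eta\le1/3$,*

$$cE(\eta)\le G(\eta)\le C\ln\mathcal N_2(\eta)\le C\ln\mathcal N(\eta).$$

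The proof uses three lemmas. Fix a smooth function $0\le\psi\le1$ that equals $1$ on $[0,1]$ and is supported in $(-\frac12,\frac32)$. For $h=2^k$ and integers $m\ge0$, put

$$\varphi_{h,m}(l)=\psi\Big(\frac{l+1}h-m\Big),\qquad \ell_{h,m}\Big(\sum_l c_lP_l\Big)=\sum_l\varphi_{h,m}(l)c_l .$$

For $h\ge1$ let $d\mu_h=h^2(1+h^2(1-x))^{-2}dx$ on $[-1,1]$. This measure has mass less than one. For $h<1$ let $\mu_h=\mu_1$.

**Lemma 2.1.** *For all $h=2^k$ and $f\in\mathcal H_K$,*

$$\sum_{m\ge0}\frac{\ell_{h,m}(f)^2}{m+1}\le C\|f\|_{\mu_h}^2 .$$

**Proof.** Suppose first that $h\le1/2$. Each $\varphi_{h,m}$ is nonzero for at most one $l$, and then $l+1\le m+1$. Each $l$ occurs for at most two values of $m$. The sum is therefore at most $2\sum c_l^2/(l+1)\le2\int f^2dx\le18\|f\|_{\mu_1}^2$.

Now let $h\ge1$. For a finitely supported sequence $\varphi$, set $F_\varphi=\sum(l+\frac12)\varphi(l)P_l$. Then $\int fF_\varphi\,dx=\sum\varphi(l)c_l$. The three-term recurrence gives $(1-x)F_\varphi=F_{\Delta\varphi}$, where

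$$\Delta\varphi(l)=-\frac{\varphi(l+1)-2\varphi(l)+\varphi(l-1)}2-\frac{\varphi(l+1)-\varphi(l-1)}{2(2l+1)} .$$

The value $\varphi(-1)$ cancels. By the Cauchy–Schwarz inequality and orthogonality,

$$\Big|\sum_l\varphi(l)c_l\Big|^2\le h^{-2}\|f\|_{\mu_h}^2\sum_l\big(l+\tfrac12\big)\big|\varphi(l)+h^2\Delta\varphi(l)\big|^2.\tag{5}$$

The number $\Delta\varphi_{h,m}(l)$ vanishes unless $l+2>h/2$, so it is $O(h^{-2})$. Hence $\varphi_{h,m}+h^2\Delta\varphi_{h,m}$ is bounded by $C$. It is supported where $|l+1-mh|\le3h$, and these sets have bounded overlap. Applying (5) to a finite sum $\varphi=\sum\beta_m\varphi_{h,m}$ gives

$$\Big|\sum_m\beta_m\ell_{h,m}(f)\Big|^2\le C\|f\|_{\mu_h}^2\sum_m(m+1)\beta_m^2 .$$

The assertion follows by duality. □

**Lemma 2.2.** *If $w_k\ge0$ and $\sum_{k\in\mathbb Z} w_k\le1$, then for every $\eta>0$,*

$$\sum_k\sum_{I\in\mathcal D_k}\min\big(1,\eta^{-2}w_kb(I)\big)\le CG(\eta).$$

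**Proof.** Put $\tilde w_k=\sum_i2^{-|k-i|/2}w_i$. Then $\tilde w_k\ge w_k$, $\sum\tilde w_k\le6$ and $\tilde w_{k'}\le2^{|k-k'|/2}\tilde w_k$.

For $I=[m2^k,(m+1)2^k)\subset U_j$, write $\ell_I=\ell_{2^k,m}$ and $u_I=\eta^{-2}\tilde w_k2^{k-j}$. Let $v_I\in\mathcal H_K$ represent the functional $\sqrt{u_I}\,\ell_I$. Since $2^{k-j}\le2/(m+1)$, Lemma 2.1 gives

$$\sum_Iv_I\otimes v_I\le C\eta^{-2}S_\mu,\qquad \mu=\tfrac16\sum_k\tilde w_k\mu_{2^k}.$$

Take any finite family of intervals of positive mass, and order it by nondecreasing length. Let $Q_I=1+\sum_{J\text{ before }I}v_J\otimes v_J$. The determinant formula for rank one perturbations and (4) give

$$\sum_I\ln\big(1+\langle Q_I^{-1}v_I,v_I\rangle\big)\le CG(\eta).\tag{6}$$

We estimate each term by testing on $f_I$. The coefficients of $f_I$ are nonnegative and have sum one. Thus $\ell_I(f_I)=1$, and $\sum_{J\in\mathcal D_{k'}}\ell_J(f_I)^2\le2$ for every $k'$.

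If $J\subset U_{j'}$ and $\ell_J(f_I)\ne0$, then $2^j<\frac54\,2^{j'+1}$, so $j'\ge j-1$. If also $J\in\mathcal D_{k'}$ with $k'\le k$, it follows that $u_J\le2\cdot2^{(k'-k)/2}u_I$. Summing over $k'\le k$ gives $\langle Q_If_I,f_I\rangle\le\nu(I)^{-1}+14u_I$. Therefore

$$\langle Q_I^{-1}v_I,v_I\rangle\ge\frac{\langle v_I,f_I\rangle^2}{\langle Q_If_I,f_I\rangle}\ge\frac{u_I}{\nu(I)^{-1}+14u_I}\ge\frac1{15}\min\big(1,u_I\nu(I)\big).$$

Since $u_I\nu(I)\ge\eta^{-2}w_kb(I)$, the lemma follows from (6). □

The next lemma is a general fact about Mercer kernels. It compares greedy selection with volume, as in [9].

**Lemma 2.3.** *If $\max_x K(x,x)=1$ and $0<\eta\le1/3$, then $G(\eta)\le C\ln\mathcal N_2(\eta)$.*

**Proof.** Choose $x_i$ successively to maximize the distance from $K_{x_i}$ to the span of $K_{x_1},\dots,K_{x_{i-1}}$, and call this distance $\varepsilon_i$. Put $\delta=e\eta<1$ and $y_i=\varepsilon_i^2/(i\delta^2)$. The $y_i$ decrease to zero and $y_1>1$. Let $n$ be the last index with $y_n\ge1$.

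Orthonormalize $K_{x_1},\dots,K_{x_n}$ and complete the result to an orthonormal basis $(e_p)$. Then $\sum_{p\ge i}e_p(x)^2\le\varepsilon_i^2$ for $i\le n+1$. Subadditivity, and concavity on each group $2^r\le p<2^{r+1}$, give

$$G(\delta)\le\sup_\mu\sum_p\ln\big(1+\delta^{-2}\|e_p\|_\mu^2\big)\le\sum_{2^r\le n}2^r\ln(1+y_{2^r})+n+1\le C\sum_{i\le n}\ln(ey_i).$$

For the uniform measure on $x_1,\dots,x_n$, the image of $B$ in $L^2$ is an ellipsoid. Its squared semiaxes have product $\det(A_n/n)=\prod_{i\le n}(\varepsilon_i^2/n)$. Comparing volumes and using $n^n\le e^nn!$, we obtain

$$2\ln\mathcal N_2(\eta)\ge\sum_{i\le n}\ln\frac{\varepsilon_i^2}{n\eta^2}\ge\sum_{i\le n}\ln(ey_i).$$

Finally, $G(\eta)\le e^2G(\delta)$ by (4). □

**Proof of Theorem 2.1.** By Lemma 2.3, only the first inequality remains. For $t>0$ put

$$n=\sum_kn_k(t),\qquad \Sigma=\sum_j\min(1,\nu_j/t),\qquad m=\lfloor\Sigma/4\rfloor .$$

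We show that, with an absolute constant $C_1$,

$$\min(n,t/\eta^2)\le C_1G(\eta),\qquad\min(m,t/\eta^2)\le C_1G(\eta).\tag{7}$$

For the first bound assume $n\ge1$, and abbreviate $n_k=n_k(t)$. If $n_k\ge1$, then

$$\sum_{I\in\mathcal D_k}\min(1,n_kb(I)/t)\ge n_k.$$

Indeed, either at least $n_k$ intervals have weight $\ge t/n_k$, or the other intervals have total weight greater than $t$. Lemma 2.2 with $w_k=n_k/n$ now gives $CG(\eta)\ge n\min(1,t/(n\eta^2))$.

For the second bound assume $m\ge1$. One parity class of indices $j$ contributes at least $\Sigma/2$. Run through this class in increasing order, closing a group as soon as its contribution reaches $1$. Each group contributes less than $2$, so we obtain $m$ finite unions of blocks $V_1,\dots,V_m$ with $\nu(V_i)\ge t$. If $h_i=\sup V_i$, then $V_{i+1}\subset[2h_i,\infty)$.

The functions $e_p=\sqrt{\nu(V_p)}f_{V_p}$ are orthonormal. The matrix $(\ell_{h_i,0}(e_p))$ is triangular, with diagonal entries at least $\sqrt t$. Take $\mu=\frac1m\sum\mu_{h_i}$. By Lemma 2.1, the compression of $S_\mu$ to the span of the $e_p$ has determinant at least $(ct/m)^m$. Minkowski's determinant inequality gives

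$$G(\eta)\ge m\ln\Big(1+\frac{ct}{m\eta^2}\Big),$$

which completes the proof of (7).

Now choose $t=2C_1\eta^2G(\eta)$. Then (7) forces $n,m\le C_1G(\eta)$. Hence $E(\eta)\le t/\eta^2+n+4m+4\le CG(\eta)$. □

## 3. The upper estimates

**Theorem 3.1.** *Let $K$ be given by (2), with $a_l\ge0$ and $\sum a_l=1$. For $0<\eta\le1/3$,*

$$\ln\mathcal N_2(\eta)\asymp G(\eta)\asymp E(\eta).$$

**Theorem 3.2.** *Under the same assumptions, put $T_n=\sum_{l\ge n}a_l$. For every integer $n\ge E(\eta)$,*

$$\ln\mathcal N\bigg(C\eta\sqrt{\ln\Big(e+\frac{T_n}{n^2\eta^2}\Big)}\bigg)\le Cn.\tag{8}$$

*In particular,*

$$\ln\mathcal N(\eta)\le CE\Big(\eta\big/\sqrt{\ln(1/\eta)}\Big).\tag{9}$$

The first corollary records two situations where the logarithm in (8) is bounded. It allows a direct comparison with [12].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\ln\mathcal N(\eta)\le C/\eta$. If in addition $a_l/(2l+1)$ is nonincreasing, then $\ln\mathcal N(\eta)\asymp E(\eta)$.*

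**Corollary 3.2.** *For every kernel (2) with $a_l\ge0$ and $\sum a_l=1$,*

$$\limsup_{\eta\to0}\frac{\ln\ln\mathcal N(\eta)}{\ln(1/\eta)}=2\inf\bigg\{q\in(0,1):\ \sum_{k\in\mathbb Z}\Big(\sum_{I\in\mathcal D_k}b(I)^q\Big)^{1/(1-q)}<\infty\bigg\}.\tag{10}$$

Three lemmas precede the proofs. Write $p_l(\theta)=P_l(\cos\theta)$. For $0<\theta\le\pi/2$,

$$|p_l(\theta)|\le\frac C{\sqrt{(l+1)\theta}},\qquad|p_{l+1}(\theta)-p_l(\theta)|\le C\sqrt{\frac\theta{l+1}},\qquad|p_l'(\theta)|\le C\sqrt{\frac{l+1}\theta}.\tag{11}$$

These follow from the identities $P_l-P_{l+1}=(1-x)P_l^{(1,0)}$ and $P_l'=\frac{l+1}2P_{l-1}^{(1,1)}$, together with the Jacobi polynomial bound $|P_l^{(\alpha,\beta)}(\cos\theta)|\le C(l+1)^{-1/2}\theta^{-\alpha-1/2}$ for $\alpha,\beta\in\{0,1\}$ [15, Theorem 7.32.2].

**Lemma 3.1.** *For every nonnegative summable sequence and every $\eta>0$, $G(\eta)\le CE(\eta)$.*

**Proof.** Fix $\mu$ and $t>0$. We must bound $\ln\det(1+\eta^{-2}L_\mu)$ by $C(t/\eta^2+\Phi(t))$. The function $\Phi$ is monotone in the coefficients, so by subadditivity we may treat even and odd degrees separately. Then $f^2$ is even for every $f\in\mathcal H_K$, and we may regard $\mu$ as a measure in $\theta\in[0,\pi/2]$.

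Let $\omega(u)=\min(u,1/u)$, with $\omega(0)=0$, and put $w_k=\int\omega(2^k\theta)\,d\mu$. Then $\sum w_k\le4$ and $w_{k-1}\ge w_k/2$. For $I\in\mathcal D_k$ put $y(I)=\eta^{-2}w_kb(I)$. By the definition of $n_k(t)$,

$$\sum_I\min(1,y(I))\le\sum_k\big(n_k(t)+\eta^{-2}w_kt\big)\le\Phi(t)+4t/\eta^2 .$$

In each interval, call one half of largest mass *heavy* and the other *light*. Call the light intervals and the blocks $U_j$ *initial*. From each initial interval, follow the infinite path of successive heavy halves. These paths are disjoint. At each step $b$ decreases by a factor of at most $4$, and $y$ by a factor of at most $8$. Since $\ln(1+y)\le C\sum_{i\ge0}\min(1,8^{-i}y)$, we get

$$\sum_{I\text{ initial}}\ln(1+y(I))\le C\big(\Phi(t)+t/\eta^2\big).\tag{12}$$

The path from $U_j$ contains at least $\log_4(\nu_j/t)$ intervals of weight greater than $t$. The family $\mathcal D_k$ contains at most $n_k(t)$ such intervals. Hence

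$$\sum_j\ln(1+\nu_j/t)\le C\Phi(t).\tag{13}$$

Identify $L^2(\nu)$ with $\mathcal H_K$ through $g\mapsto\sum g(l+1)a_lP_l$. The Haar basis of $L^2(\nu)$ becomes the orthonormal basis

$$e_j=\sqrt{\nu_j}\,f_{U_j},\qquad e_I=\sqrt{\frac{\nu(I')\nu(I'')}{\nu(I)}}\,(f_{I'}-f_{I''}).$$

Here $I'$ is the light half of $I$ and $I''$ is the heavy half. Terms with $\nu_j=0$ or $\nu(I')=0$ are omitted.

Let $I\in\mathcal D_k$ and $I\subset U_j$. If $l+1,l'+1\in I$, the first two bounds in (11) give $|p_l-p_{l'}|^2\le C2^{k-j}\omega(2^k\theta)$. Therefore $\eta^{-2}\|e_I\|_\mu^2\le Cy(I')$.

Next write $e_j=\sqrt{\nu_j}(\chi_j+r_j)$, where $\chi_j$ is the indicator of $\{\theta\le2^{-j}\}$. The first and third bounds in (11), with $p_l(0)=1$, give $r_j^2\le C\omega(2^j\theta)$. Therefore $\eta^{-2}\nu_j\|r_j\|_\mu^2\le Cy(U_j)$. We have

$$L_\mu\le\sum_Ie_I\otimes e_I+2\sum_j\nu_j\,r_j\otimes r_j+2\sum_j\nu_j\,\chi_j\otimes\chi_j ,$$

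and subadditivity and (12) control the first two sums.

Truncate the last sum at $j=J$. Let $\pi_i$ be the $\mu$-measure of $(2^{-i-1},2^{-i}]$ for $i<J$, and let $\pi_J$ be that of $[0,2^{-J}]$. The values of the $\chi_j$ on these cells form the matrix $Z=(1_{j\le i})$, all of whose minors are $0$ or $\pm1$. With $\lambda=2/\eta^2$, the Cauchy–Binet formula gives

$$\det\Big(1+\lambda\sum_{j\le J}\nu_j\chi_j\otimes\chi_j\Big)=\sum_{|V|=|W|}(\det Z_{V,W})^2\prod_{i\in V}(\lambda t\pi_i)\prod_{j\in W}\frac{\nu_j}t\le e^{\lambda t}\prod_j\Big(1+\frac{\nu_j}t\Big).$$

Apply (13) and let $J\to\infty$. □

**Lemma 3.2.** *Let $a_l\ge0$ and $\kappa=\sum a_l<\infty$. For every $\delta>0$, the set $\{K_x:x\in[-1,1]\}$ can be covered by $C(1+\kappa/\delta^2)$ balls of radius $\delta$ in $\mathcal H_K$.*

**Proof.** By symmetry, it suffices to cover the curve $\xi(\theta)=(\sqrt{a_l}\,p_l(\theta))_l$, $0\le\theta\le\pi/2$, by balls of radius $C\delta$ in $\ell^2$. For $k\ge0$ put

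$$\Theta_k=(2^{-k},2^{1-k}]\cap(0,\pi/2],\qquad y_k=\delta^{-2}\sum_j2^{-|j-k|}\nu_j.$$

Then $\sum y_k\le3\kappa/\delta^2$.

Let $z_k=(\sqrt{a_l}\,1_{l+1<2^k})_l$ for $0\le k\le\infty$, so that $\xi(0)=z_\infty$. Since $\|z_k-z_{k'}\|^2=\big|\|z_k\|^2-\|z_{k'}\|^2\big|$, these points are covered by at most $1+\kappa/\delta^2$ balls of radius $\delta$. By (11), $\|\xi(\theta)-z_k\|^2\le C\delta^2y_k$ on $\Theta_k$. This deals with all $k$ for which $y_k\le1$.

If $y_k>1$, let $i=i_k\ge1$ be the least integer with $y_{k+i}\le2^i$. Divide $\Theta_k$ into $2^i$ equal parts. For $\theta,\theta'$ in the same part, (11) gives

$$\|\xi(\theta)-\xi(\theta')\|^2\le C\sum_j\nu_j\min(2^{k-j},2^{j-k-2i})=C\delta^22^{-i}y_{k+i}\le C\delta^2 .$$

The pair $(r,p)=(k+i_k-1,\,i_k-1)$ determines $k$ and satisfies $2^p<y_r$. The total number of parts is thus at most

$$2\sum_r\ \sum_{p\ge0,\ 2^p<y_r}2^p\le4\sum_ry_r\le12\kappa/\delta^2 .\qquad\square$$

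**Lemma 3.3.** *Let $Q=1+\eta^{-2}S_\mu$. Then $B$ can be covered by at most $e^{CG(\eta)}$ translates of $2Q^{-1/2}B$.*

**Proof.** Let $H$ be the span of the eigenvectors of $Q$ with eigenvalue greater than $2$. Its dimension $d$ is at most $G(\eta)/\ln2$. By comparison of volumes, $B\cap H$ is covered by at most $3^d\sqrt{\det Q}$ translates of $Q^{-1/2}(B\cap H)$. Also $B\cap H^\perp\subset\sqrt2\,Q^{-1/2}(B\cap H^\perp)$. Combine the two orthogonal parts. □

We need two known facts about a standard Gaussian vector $g$ in a finite-dimensional Euclidean space.

* **Šidák's inequality [13].** For countably many vectors $v_i$ and numbers $u_i>0$, we have $\mathbb P(|\langle g,v_i\rangle|\le u_i\text{ for all }i)\ge\prod_i\mathbb P(|\langle g,v_i\rangle|\le u_i)$.
* **The Kuelbs–Li inequality [6].** For any seminorm $\|\cdot\|$ and any $\epsilon,\lambda>0$, the Euclidean unit ball is covered by at most $e^{\lambda^2/2}/\mathbb P(\|g\|\le\epsilon)$ balls of radius $2\epsilon/\lambda$ in that seminorm.

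**Proof of Theorem 3.1.** On $Q^{-1/2}B$ we have $\|f\|_\mu\le\eta$. Hence Lemma 3.3 gives $\ln\mathcal N_2(2\eta)\le CG(\eta)$. Combine this with (4), Lemma 3.1 and Theorem 2.1. □

**Proof of Theorem 3.2.** Put $\Omega=\ln(e+T_n/(n\eta)^2)$. Choose $r>n$ with $T_r\le\eta^2$, and split the degrees into the ranges $l<n$, $n\le l<r$ and $l\ge r$. The last range contributes at most $\eta$ to the uniform norm of any $f\in B$. It suffices to prove the bound (8), with this $\Omega$, for the unit ball $B'$ of the finite rank kernel $K'$ belonging to either of the other ranges. By monotonicity and Lemma 3.1, $G_{K'}(\eta)\le Cn$.

By compactness, some probability measure $\mu$ maximizes $\det Q$, where $Q=1+\eta^{-2}S_\mu$ is formed from $K'$. Following [5], differentiate $\ln\det Q$ along $(1-s)\mu+s\delta_x$ at $s=0$. This gives, for every $x$,

$$\langle Q^{-1}K'_x,K'_x\rangle\le\operatorname{tr}(Q^{-1}S_\mu)\le\eta^2\ln\det Q\le\sigma^2,\qquad\sigma^2:=C_2n\eta^2,$$

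with an absolute constant $C_2\ge1$. Thus the random function $Y=Q^{-1/2}g$ has standard deviation at most $\sigma$ at each point. Its increments have standard deviation at most $\|K'_x-K'_y\|_{K'}$. We claim that

$$\mathbb P\big(\|Y\|_\infty\le C\sigma\sqrt\Omega\big)\ge e^{-Cn}.\tag{14}$$

In the first range, $Y$ is a polynomial of degree less than $n$. By Bernstein's inequality, its uniform norm is at most twice its largest modulus at the $4n$ Chebyshev nodes. Šidák's inequality then gives (14).

In the second range we use chaining, as in [17]. For each $i\ge0$, Lemma 3.2 provides a $2^{-i}\sigma$-net within $\{K_x'\}$ that has at most $C4^ine^\Omega$ points. Join each point of the $i$th net to a nearest point of the preceding net, and join the points of the initial net to zero. An increment of $Y$ along a link of level $i$ exceeds $2^{1-i}\sigma\sqrt{2(\Omega+2i)}$ in modulus with probability at most $e^{-\Omega-2i}\le1/e$. By Šidák's inequality, the probability that no increment does so is at least

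$$\exp\Big(-C\sum_{i\ge0}4^ine^\Omega e^{-\Omega-2i}\Big)\ge e^{-Cn}.$$

On this event $|Y|\le C\sigma\sqrt\Omega$ on all the nets, and hence everywhere. This proves (14).

The Kuelbs–Li inequality with $\lambda=\sqrt n$ now covers $Q^{-1/2}B'$ by $e^{Cn}$ uniform balls of radius $C\eta\sqrt\Omega$. Together with Lemma 3.3, this proves (8).

For (9), apply (8) with $\eta'=c\eta/\sqrt{\ln(1/\eta)}$ and $n=\lceil E(\eta')\rceil$. The resulting radius is at most $C\eta'\sqrt{\ln(e+\eta'^{-2})}$, which is at most $\eta$ when $c$ is small. Then use (4). □

**Proof of Corollary 3.1.** By Lemma 3.2, for each $m\ge1$ all the $K_x$ lie within $m^{-1/2}$ of a subspace of dimension at most $Cm$. The decreasing eigenvalues of any $S_\mu$ therefore satisfy $\sum_{i>Cm}\lambda_i\le1/m$, so $\lambda_i\le Ci^{-2}$. Hence $G(\eta)\le C/\eta$, and $E(\eta)\le C/\eta$ by Theorem 2.1. Taking $n=\lceil C/\eta\rceil$ in (8) and rescaling $\eta$ proves the first assertion.

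Under the monotonicity assumption, $a_l\ge2^{-j}\nu_{j+1}/16$ for $l+1\in U_j$. For $0\le i\le j$, the block $U_j$ thus contains $2^i$ intervals of $\mathcal D_{j-i}$, each of weight at least $4^{-i}\nu_{j+1}/16$. If $2^i<\nu_{j+1}/(32t)$, at least half of them must be removed. Indices with $\nu_{j+1}\le32t$ are accounted for by the first sum in (3). Hence, for $n\ge1$,

$$\Phi(t)\ge c\sum_j\min(2^j,\nu_{j+1}/t)\ge c\min(n,T_n/t).$$

It follows that $E(\eta)\ge c\min(n,\sqrt{T_n}/\eta)$. For $n=\lceil CE(\eta)\rceil$ with $C$ large, this forces $T_n\le n^2\eta^2$. Now apply (8), (4) and Theorem 2.1. □

**Proof of Corollary 3.2.** Let $\rho$ be the left side of (10). By Corollary 3.1, $\rho\le1$. By Theorem 2.1 and (9), $\rho$ is unchanged if $\ln\mathcal N$ is replaced by $E$. For $0<q<1$ and $r=q/(1-q)$, definition (3) and the monotonicity of $\Phi$ show that, near zero,

$$E(\eta)=O(\eta^{-2q})\iff\Phi(t)=O(t^{-r}).$$

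Put $Z_k=\sum_{I\in\mathcal D_k}b(I)^q$ and $Z=\sum_kZ_k^{1/(1-q)}$.

Suppose that $Z<\infty$. To show $\rho\le2q$, we may assume $q\le1/2$, so that $r\le1$. After the $n-1$ largest weights in $\mathcal D_k$ are removed, each remaining weight is at most $(Z_k/n)^{1/q}$. Their sum is then at most $Z_k^{1/q}n^{-1/r}$. Thus $n_k(t)\le Z_k^{1/(1-q)}t^{-r}$. Also, since $b(U_j)=\nu_j$,

$$\min(1,\nu_j/t)\le(\nu_j/t)^r\le Z_j^{1/(1-q)}t^{-r}.$$

So $\Phi(t)\le2Zt^{-r}$, and $\rho\le2q$.

Conversely, let $\rho/2<q<1$. Then $\Phi(t)=O(t^{-r_0})$ for some $r_0<r$. Order the weights in $\mathcal D_k$ decreasingly, and note that $n_k(1)=0$. The weights with ranks in $(n_k(2^{1-i}),n_k(2^{-i})]$ have sum at most $2^{1-i}$. Hölder's inequality gives $Z_k\le\sum_{i\ge1}n_k(2^{-i})^{1-q}2^{(1-i)q}$. By Minkowski's inequality,

$$Z^{1-q}\le\sum_{i\ge1}\Phi(2^{-i})^{1-q}2^{(1-i)q}<\infty .\qquad\square$$

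## 4. Mercer kernels with equal dyadic masses

We now show that the gap between Theorem 2.1 and (9) cannot be closed. The examples satisfy the conditions $a_l>0$ and $\sum la_l<\infty$ of [12].

**Theorem 4.1.** *For every $\beta\ge7$ there are positive sequences $a^0,a^1$, with $\sum_l la_l^\sigma<\infty$ for $\sigma=0,1$, that have the following properties. For all $j$ and $k$, the masses of the intervals $I\in\mathcal D_k$ contained in $U_j$ are the same for both sequences, up to order. In particular, the two kernels have the same function $E$. As $\eta\to0$, their covering numbers satisfy*

$$\ln\mathcal N^0(\eta)\asymp E(\eta)\asymp\eta^{-1/\beta},\qquad\ln\mathcal N^1(\eta)\asymp\bigg(\frac{\sqrt{\ln(1/\eta)}}\eta\bigg)^{1/\beta},$$

*with constants depending only on $\beta$.*

**Corollary 4.1.** *The factor $\sqrt{\ln(1/\eta)}$ in (9) cannot be replaced by one of smaller order, even if the constant may depend on the kernel. Moreover, for the kernel given by $a^1$, no choice of knots makes the Mercer matrix lower bound of [12,19] sharp in order.*

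The construction proceeds in stages $s\ge3$. Put

$$M=2^s,\qquad d_s=sM,\qquad\tau_s=d_s^{-\beta},\qquad\lambda_p=M^6+pM^5+\sigma4^pM^2\quad(1\le p\le s).$$

At stage $s$, set $a_l^\sigma=M^6\tau_s^2$ whenever $l+1=\lambda_p+m$ with $0\le m<M$. For the moment, all coefficients outside the stages are zero. The $s$ clusters of a stage are in arithmetic progression when $\sigma=0$, and are shifted by a lacunary sequence when $\sigma=1$.

Let $B_s^\sigma$ be the unit ball for stage $s$ alone. For a real array $\gamma=(\gamma_{p,m})\in\mathbb R^{d_s}$ with Euclidean norm $|\gamma|$, put

$$f_\gamma=\tau_s\sum_{p,m}\gamma_{p,m}\sqrt{\pi l/2}\;P_l\quad(l=\lambda_p+m-1),\qquad q_p(\theta)=\sum_{m=0}^{M-1}\gamma_{p,m}e^{im\theta}.$$

Since $M^6\le l<2M^6$, we have $|\gamma|\le\|f_\gamma\|_K\le2|\gamma|$. The Legendre coefficients $c_{p,m}$ of $f_\gamma$ satisfy

$$\|f_\gamma\|_\infty\le\sum_{p,m}|c_{p,m}|\le2\tau_sM^4|\gamma|.\tag{15}$$

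By [15, Theorem 8.21.13], uniformly for $1/l\le\theta\le\pi-1/l$,

$$\sqrt{\tfrac12\pi l\sin\theta}\;P_l(\cos\theta)=\cos\big((l+\tfrac12)\theta-\tfrac\pi4\big)+O\big((l\sin\theta)^{-1}\big).$$

Hence, for $1/M\le\theta\le\pi-1/M$,

$$\sqrt{\sin\theta}\,f_\gamma(\cos\theta)=\tau_s\operatorname{Re}\Big(e^{-i(\theta/2+\pi/4)}\sum_pe^{i\lambda_p\theta}q_p(\theta)\Big)+O(\tau_sM^{-4}|\gamma|).\tag{16}$$

**Lemma 4.1.** *For all sufficiently large $s$, $\ln\mathcal N(B_s^1,c\tau_s\sqrt s)\ge d_s/8$.*

**Proof.** No nontrivial sum $\sum\epsilon_p\lambda_p$ with integers $|\epsilon_p|\le2$ vanishes. Indeed, modulo $M^5$ it equals $M^2\sum\epsilon_p4^p$, which is nonzero and has modulus less than $M^5$. For complex numbers $z_p$, the nonnegative Riesz product $\prod_p(1+\cos(\lambda_p\theta+\arg z_p))$ therefore has mean one. Integrating against it gives the classical Sidon estimate

$$\max_\theta\operatorname{Re}\sum_pz_pe^{i\lambda_p\theta}\ge\frac12\sum_p|z_p|.\tag{17}$$

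All $\lambda_p$ are multiples of $M^2$, so this maximum is attained in every closed interval of length $2\pi/M^2$.

Let $\theta_r=\pi(r+\frac12)/M$ for $0\le r<M$, and put $z_p(\theta)=e^{-i(\theta/2+\pi/4)}q_p(\theta)$. If $|\theta-\theta_r|\le\pi/M^2$, then (16) applies and

$$\sum_p|z_p(\theta)-z_p(\theta_r)|\le\frac\pi M\sum_{p,m}|\gamma_{p,m}|\le\pi|\gamma|.$$

Using (17) with $z_p=z_p(\theta_r)$, we obtain

$$\|f_\gamma\|_\infty\ge\tau_s\Big(\frac12\max_r\sum_p|\operatorname{Re}q_p(\theta_r)|-C|\gamma|\Big).\tag{18}$$

The square matrix $(\cos m\theta_r)_{r,m}$ has orthogonal columns of squared length at least $M/2$. Hence every $s\times M$ array with entries $\pm(2s)^{-1/2}$ equals $(\operatorname{Re}q_p(\theta_r))$ for some $\gamma$ with $|\gamma|\le1$.

By the Gilbert–Varshamov bound, there are at least $e^{d_s/8}$ such arrays that differ pairwise in at least $d_s/4$ entries. Any two of them differ, for some $r$, in at least $s/4$ values of $p$. By (18), the corresponding functions $f_\gamma/2\in B_s^1$ are at mutual distance at least $\tau_s(\frac14\sqrt{s/8}-C)$. □

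**Lemma 4.2.** *For all $s\ge3$ and $\Lambda\ge1$, $\ln\mathcal N(B_s^0,C\Lambda\tau_s)\le C(d_s/\Lambda+s^3)$.*

**Proof.** For each of the intervals $[1/M,\pi/2]$ and $[0,1/M]$, we partition $\{|\gamma|\le1\}$ into sets whose functions $f_\gamma(\cos\theta)$ differ by at most $C\Lambda\tau_s$ on that interval. The reflection $\theta\mapsto\pi-\theta$ only changes signs of coordinates of $\gamma$. A common refinement of four partitions then proves the lemma.

*The interval $[1/M,\pi/2]$.* Put $F(u,\theta)=\sum_pe^{ipu}q_p(\theta)$. Since $\sigma=0$, the sum in (16) has modulus $|F(M^5\theta,\theta)|$. Define

$$\|\gamma\|_*=\max_{-2s<r'\le2s,\ -2M<r\le2M}\sqrt{\frac M{1+|r|}}\;\Big|F\Big(\frac{\pi r'}{2s},\frac{\pi r}{2M}\Big)\Big|.$$

A trigonometric polynomial $T$ of degree at most $d$ satisfies

$$T(\theta)=\frac1{4d}\sum_{-2d<r\le2d}T\Big(\frac{\pi r}{2d}\Big)V_d\Big(\theta-\frac{\pi r}{2d}\Big),$$

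where the de la Vallée Poussin kernel obeys $|V_d(\theta)|\le Cd(1+d|\theta|)^{-2}$ for $|\theta|\le\pi$. Apply this formula in both variables. Since $\sum_{m\ge0}(1+m)^{-3/2}<\infty$, it gives $|F(u,\theta)|\le C(\theta+1/M)^{1/2}\|\gamma\|_*$. By (16),

$$|f_\gamma(\cos\theta)|\le C\tau_s(\|\gamma\|_*+|\gamma|),\qquad1/M\le\theta\le\pi/2.$$

For a standard Gaussian array $\gamma$, the real and imaginary parts of $F$ have variance at most $d_s$. A standard normal variable $\zeta$ satisfies $-\ln\mathbb P(\sqrt v|\zeta|\le1)\le C\min(\sqrt v,v^2)$ for $v>0$. Šidák's inequality therefore gives

$$-\ln\mathbb P\big(\|\gamma\|_*\le\sqrt{2\Lambda d_s}\big)\le Cs\sum_{r\ge1}\min\bigg(\Big(\frac M{\Lambda r}\Big)^{1/2},\Big(\frac M{\Lambda r}\Big)^2\bigg)\le\frac{Cd_s}\Lambda .$$

The Kuelbs–Li inequality with $\lambda^2=d_s/\Lambda$ yields a partition into $e^{Cd_s/\Lambda}$ sets of $\|\cdot\|_*$-diameter at most $C\Lambda$.

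*The interval $[0,1/M]$.* For $\theta>0$, the Mehler–Dirichlet formula reads

$$P_l(\cos\theta)=\frac1\pi\int_{-\theta}^\theta\frac{e^{i(l+1/2)\phi}\,d\phi}{\sqrt{2(\cos\phi-\cos\theta)}} .$$

The case $l=0$ shows that the positive measure in this integral has mass at most $2$.

Let $W$ be the subspace of arrays for which $\sum_mc_{p,m}m^r=0$ whenever $1\le p\le s$ and $0\le r\le4s$. Its codimension is at most $5s^2$. Since $|m\phi|\le1$, the Taylor polynomial of degree $4s$ approximates $e^{im\phi}$ within $1/(4s+1)!\le M^{-4}$. With (15), this gives $|f_\gamma(\cos\theta)|\le4\tau_s|\gamma|$ for $\gamma\in W$. The bound extends to $\theta=0$ by continuity.

Partition the unit ball into at most $(3M^4)^{5s^2}\le e^{Cs^3}$ sets whose projections on $W^\perp$ have diameter at most $2M^{-4}$. By the last bound and (15), functions from the same set differ by at most $C\tau_s$ on $[0,1/M]$. □

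**Proof of Theorem 4.1.** In this proof constants may depend on $\beta$. Stage $s$ contributes at most $2M^{12}d_s^{1-2\beta}\le2/M$ to $\sum la_l^\sigma$, so this series converges.

For both values of $\sigma$, the $p$th cluster is a dyadic interval of length $M$. It is the only cluster in the dyadic interval $[M^6+pM^5,M^6+(p+1)M^5)\subset U_{6s}$. Hence the dyadic masses in each block agree up to order, at every level.

*Upper bound for $\sigma=0$.* The unit ball lies in $\sum_sB_s^0$. Fix a large $S$, put $\delta_s=2^{-|s-S|}\tau_S$, and note that $d_{s+1}\ge2d_s$.

For $s\le S$, use Lemma 4.2 with $\Lambda=1$ and refine each ball by a volume argument in dimension $d_s$. Since $\tau_s/\delta_s\le(d_S/d_s)^{\beta+1}$, this gives

$$\ln\mathcal N(B_s^0,C\delta_s)\le Cd_s\big(1+\ln(d_S/d_s)\big).$$

For $S<s\le\beta S$, use Lemma 4.2 with $\Lambda=\delta_s/\tau_s\ge(d_s/d_S)^{\beta-1}$. This gives

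$$\ln\mathcal N(B_s^0,C\delta_s)\le C\big(2^{S-s}d_S+s^3\big).$$

By (15), the stages $s>\beta S$ contribute at most $\sum_{s>\beta S}2^{1-3s}\le C\tau_S$ to the uniform norm. Adding the radii and the logarithms, we get $\ln\mathcal N^0(C\tau_S)\le Cd_S$. Thus $\ln\mathcal N^0(\eta)\le C\eta^{-1/\beta}$.

*Positivity.* Add $e^{-2^j}$ to every coefficient with $l+1\in U_j$, in both sequences. The addition is constant on each block, so the dyadic masses still agree. Each new unit ball contains the old one, and lies in the sum of the old one and the unit ball of the added kernel. Truncation at degree $C\ln(1/\eta)$ shows that the latter ball has logarithmic covering number $O(\ln^2(1/\eta))$. The upper bound just proved is therefore preserved.

*The remaining bounds.* The family $\mathcal D_0$ has $d_s$ intervals of weight at least $\tau_s^2$. Hence $n_0(t)\ge d_s-t/\tau_s^2$, and $E(\tau_s)\ge d_s$. Together with Theorem 2.1, this gives

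$$c\eta^{-1/\beta}\le E(\eta)\le C\ln\mathcal N^0(\eta)\le C\eta^{-1/\beta}.$$

The upper bound for $\ln\mathcal N^1$ now follows from (9). For the lower bound, put $\eta_s=c\tau_s\sqrt s$. Then $\ln(1/\eta_s)\asymp s$ and $\eta_{s+1}\asymp\eta_s$. Lemma 4.1 gives

$$\ln\mathcal N^1(\eta_s)\ge d_s/8\ge c\Big(\sqrt{\ln(1/\eta_s)}\big/\eta_s\Big)^{1/\beta},$$

and monotonicity extends this to all small $\eta$. □

**Proof of Corollary 4.1.** The first assertion follows by normalizing $a^1$ and comparing the orders of $E$ and $\ln\mathcal N^1$.

The lower bound of [19], used in [12], states that $\mathcal N(\eta/2)\ge2^N-1$ whenever $\|A_N^{-1}\|\le1/(N\eta^2)$. By (1), this condition implies $N\ln2\le G(\eta)$. For the kernel given by $a^1$, Lemma 3.1 then forces $N\le C\eta^{-1/\beta}$, whatever the knots are. This is of smaller order than $\ln\mathcal N^1(\eta/2)$. □

## References

[1] M.Sh. Birman, M.Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

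[2] K. Gonzalez, T. Jordão, Entropy numbers of reproducing Hilbert space of zonal positive definite kernels on compact two-point homogeneous spaces, arXiv:2405.08140.

[3] D. Janz, A. Akhavan, A.B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.

[4] M. Kesseböhmer, A. Niemann, Spectral dimensions of Krein–Feller operators and $L^q$-spectra, arXiv:2106.08862.

[5] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[6] J. Kuelbs, W.V. Li, Metric entropy and the small ball problem for Gaussian measures, J. Funct. Anal. 116 (1993) 133–157.

[7] T. Kühn, Covering numbers of Gaussian reproducing kernel Hilbert spaces, J. Complexity 27 (2011) 489–499.

[8] A.K. Kushpel, John–Löwner ellipsoids and entropy of multiplier operators on rank 1 compact homogeneous manifolds, Sb. Math. 216 (2025) 210–238.

[9] Y. Li, J.W. Siegel, Entropy-based convergence rates of greedy algorithms, Math. Models Methods Appl. Sci. 34 (2024) 779–802.

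[10] D.H. Luecking, Trace ideal criteria for Toeplitz operators, J. Funct. Anal. 73 (1987) 345–368.

[11] S. Neumayer, T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling, arXiv:2609.15556.

[12] B. Sheng, J. Wang, P. Li, The covering number for some Mercer kernel Hilbert spaces, J. Complexity 24 (2008) 241–258.

[13] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[14] D.D. Sleator, R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362–391.

[15] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, Providence, 1975.

[16] R. Takhanov, Non-asymptotic spectral bounds on the $\varepsilon$-entropy of kernel classes, arXiv:2204.04512.

[17] M. Talagrand, New Gaussian estimates for enlarged balls, Geom. Funct. Anal. 3 (1993) 502–526.

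[18] D.X. Zhou, The covering number in learning theory, J. Complexity 18 (2002) 739–767.

[19] D.X. Zhou, Capacity of reproducing kernel spaces in learning theory, IEEE Trans. Inform. Theory 49 (2003) 1743–1752.
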